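# Exact Minimax Risk of Covariance Estimation in Sparse Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk, including its leading constant, of high-dimensional covariance estimation in the approximate factor model with latent factors and a sparse idiosyncratic covariance matrix. The result covers the three losses for which Daniele, Pohlmeier and Zagidullina (2019) state rates: the Frobenius norm, the weighted quadratic norm and the Frobenius norm of the inverse. The factors may be arbitrarily weak, the loadings need not be incoherent, and the data may be serially dependent. The lower bounds remain valid when the factors are observed, so latent factors cost nothing to first order.

Under strong mixing, a polynomial-time estimator comes within any prescribed factor $1+\varepsilon$ of the minimax Frobenius risk. A further step attains the constants for the other two losses under a concentration condition that includes the Gaussian case.

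## 1 Introduction

Portfolio weights and risk measures depend on the covariance matrix of $N$ time series, which must often be estimated from a number $T$ of observations no larger than $N$. Accurate estimation then requires structure. One branch of the literature assumes that the matrix is sparse (Bickel and Levina, 2008), with minimax rates due to Cai and Zhou (2012) and Rigollet and Tsybakov (2012). Another uses the approximate factor model of Chamberlain and Rothschild (1983) and assumes sparsity only after the common factors have been removed. Its standard estimator, POET (Fan, Liao and Mincheva, 2013), was developed for pervasive factors, whose eigenvalues grow like $N$.

Daniele, Pohlmeier and Zagidullina (2019), henceforth DPZ, allow sparse loadings and eigenvalues of order $N^\beta$ with $1/2\le\beta\le1$. Their main result, Theorem 3.2, states upper bounds for a penalized likelihood estimator under three losses. All our references to DPZ are to the 2019 arXiv version.

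Covariance estimation with weaker factors is also studied by Wang and Fan (2017) and Farnè and Montanari (2020). The factors and loadings themselves are treated by Uematsu and Yamagata (2023), Bai and Ng (2023) and Fan, Yan and Zheng (2024). Agarwal, Negahban and Wainwright (2012) and Chai and Fan (2024) estimate low-rank plus sparse matrices without pervasiveness, under spikiness and incoherence restrictions, respectively. Cai, Ma and Wu (2013) and Vu and Lei (2013) give minimax rates for sparse principal subspaces. Where these papers establish minimax optimality, it is up to unspecified constants at best.

We obtain the asymptotically exact minimax risk for all three losses of DPZ and every $0<\beta\le1$. For example, take independent Gaussian data and suppose that:

- at most $L\asymp N^\beta$ series load on the factors, with $\beta<1$;
- the eigenvalues of the common component are at most $\theta\asymp N^\beta$;
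- the idiosyncratic covariance matrix has eigenvalues in $[c_2,c_1]$ and at most $s$ non-zero off-diagonal entries per row.

Under the growth conditions of Section 3, the minimax squared Frobenius risk is
$$
(1+o(1))\,\frac{4c_1\theta L\log(N/L)+2c_1^2Ns\log(N/s)}{T}.
$$
To our knowledge, no exact result of this kind is available for the latent approximate factor model. It shows that $\beta=1/2$ is not a barrier to covariance estimation. It also gives the exact condition for Frobenius consistency, which corrects the one stated by DPZ.

Several ingredients have antecedents. Thresholds and penalties of the form $2\log(N/s)$ come from sparse normal means and regression (Donoho et al., 1992; Birgé and Massart, 2001; Wu and Zhou, 2013; Su and Candès, 2016). Our factor step combines the semidefinite relaxation of d'Aspremont et al. (2007) with the sparse rank-one atoms of Richard, Obozinski and Vert (2014). As in Ding et al. (2024), it trades running time for accuracy. Soft thresholding under an eigenvalue constraint appears in Xue, Ma and Zou (2012). We use a two-sided constraint to make the whole error from estimating the factors negligible, whatever their strength.

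Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 concludes. The proofs are in the Supplement.

We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the spectral, Frobenius and nuclear norms, $\pi_{\min}$ and $\pi_{\max}$ for extreme eigenvalues, and $|M|_0$ for the number of non-zero entries. For a set $I$ of rows or of positions, $M_I$ agrees with $M$ on $I$ and is zero elsewhere. The constant $C$ depends only on the fixed constants in the assumptions, and never on the accuracy parameter $\eta$. Bounds hold for all sufficiently large $N$, depending on $\eta$, uniformly over the stated class of models.

## 2 Factor Model Based Covariance Estimation

### 2.1 The Approximate Factor Model

We observe $x_t=\Lambda f_t+u_t\in\mathbb R^N$ for $t=1,\dots,T$. The number $r\ge1$ of latent factors is fixed, and the target is $\Sigma=\Lambda\Lambda'+\Sigma_u$. Put
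$$
X=T^{-1/2}(x_1,\dots,x_T),\quad U=T^{-1/2}(u_1,\dots,u_T),\quad F=T^{-1/2}(f_1,\dots,f_T)',
$$
and let $S_u=UU'$ and $S_f=F'F$.

**Assumption 2.1 (Loadings).** The matrix $\Lambda$ has at most $L$ non-zero rows, and $\pi_{\max}(\Lambda'\Lambda)\le\theta$, where $\theta\asymp N^\beta$. One of the following holds.

- *Sparse case:* $0<\beta<1$ and $L\asymp N^\beta$.
- *Dense case:* $0<\beta\le1$, $L=N$ and $N/T=o(\theta)$.

There is no lower bound on any eigenvalue of $\Lambda'\Lambda$. Factors may therefore have different strengths or be absent, and $r$ need only bound their number. The losses of an estimator $M$ are
$$
\ell_F(M)=\frac{\|M-\Sigma\|_F^2}{N},\qquad
\ell_W(M)=\frac{\|\Sigma^{-1/2}(M-\Sigma)\Sigma^{-1/2}\|_F^2}{N},\qquad
\ell_P(M)=\frac{\|M^{-1}-\Sigma^{-1}\|_F^2}{N}.
$$
The second is the squared weighted quadratic norm of Fan, Fan and Lv (2008).

### 2.2 Estimation of the Factors and Loadings

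The estimators use $r,L,\theta$ and the constants $s,c_1,c_2,\kappa$ of Section 3. Fix $\eta\in(0,1/4)$ and set
$$
K=\lceil\eta^{-4}\rceil,\qquad \omega=\sqrt{(\log N)/T},\qquad q=\lceil1/(\omega\sqrt K)\rceil .
$$
Let $\mathcal C$ be the convex hull of the matrices $w_1w_2'$, where $w_1,w_2\in\mathbb R^N$ each have length at most one and at most $K$ non-zero entries. Define
$$
\mathcal W_1=\{W\succeq0:\operatorname{tr}W\le T/(N+T)\},\qquad
\mathcal W_2=\{W\succeq0:\operatorname{tr}W\le1,\ W\in q\,\mathcal C\},
$$
$$
\|M\|_{\mathcal W}^2=\max_{W\in\mathcal W_1\cup\mathcal W_2}\operatorname{tr}(M'WM).\tag{1}
$$
Start from $X_0=X$. For $j=1,\dots,r$, let $W_j$ attain the maximum in (1) for $X_{j-1}$. Let $v_j$ be a leading right singular vector of $W_j^{1/2}X_{j-1}$, and put $X_j=X_{j-1}(I-v_jv_j')$. If $X_{j-1}=0$, choose any unit $v_j$ orthogonal to its predecessors. Otherwise $v_j$ lies in the row space of $X_{j-1}$, so this orthogonality is automatic.

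Write $V=(v_1,\dots,v_r)$ and $P=VV'$. With $\mathcal W_1$ alone, the procedure is principal component analysis.

In the dense case, set $\hat\Lambda=XV$. In the sparse case, form $\check\Lambda$ by keeping the $L$ longest rows of $XV$ and setting the others to zero. Let $m_i$ be the length of row $i$ of $XV\check\Lambda'$, and let $m_{(j)}$ be the $j$-th largest of these lengths. Define
$$
\mu^2=\frac{2\kappa c_1\theta\log(N/L)}{T},\qquad
\hat\mu=\max\{(1+2\eta)\mu,\ m_{(2L+1)}\},
$$
$$
\hat I=\{i:m_i>\hat\mu\},\qquad \hat\Lambda=(XV)_{\hat I}.
$$

### 2.3 Estimation of the Idiosyncratic Covariance Matrix

Let $Y=X(I-P)X'$ and $\tau^2=2\kappa c_1^2\log(N/s)/T$. The first estimator is
$$
\hat\Sigma_u=\mathop{\arg\min}_{(c_2/2)I\,\preceq\,M\,\preceq\,2c_1I}\ \tfrac12\|Y-M\|_F^2+\tau\sum_{i\ne j}|M_{ij}|.\tag{2}
$$

The second estimator corrects (2) in an estimated version of the weighted norm. Round each entry of $\hat\Sigma_u$ to the nearest multiple of $\eta\tau$ to obtain a symmetric matrix $B$. Clip the eigenvalues of $B$ to $[c_2,c_1]$, and let $\Omega$ be the inverse of the result. For symmetric matrices put $\langle M_1,M_2\rangle_B=\operatorname{tr}(\Omega M_1\Omega M_2)$, with norm $\|\cdot\|_B$.

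Let $\mathcal G$ be the set of symmetric matrices with zero diagonal, entries in $\eta\tau\mathbb Z\cap[-\tau,\tau]$ and at most $s$ non-zero entries per row. With $p=\tau^2/c_1^2$, define
$$
\hat G\in\mathop{\arg\min}_{G\in\mathcal G}\ \|Y-\hat\Sigma_u-G\|_B^2+(1+\sqrt\eta)\,p\,|G|_0,\qquad
\tilde\Sigma_u=\hat\Sigma_u+\hat G.\tag{3}
$$

### 2.4 Covariance Matrix Estimation

The covariance estimators are
$$
\hat\Sigma=\hat\Lambda\hat\Lambda'+\hat\Sigma_u,\qquad
\tilde\Sigma=\hat\Lambda\hat\Lambda'+\tilde\Sigma_u .
$$
Both are positive definite for large $N$, since $\|\hat G\|\le s\tau\to0$ under the assumptions below. Maximization over $\mathcal W_2$ is a semidefinite program of size $N^{O(K)}$, and (2) is convex. Thus $\hat\Sigma$ is computable in polynomial time for fixed $\eta$. Problem (3) is combinatorial.

## 3 Large Sample Properties

Fix constants $r_1\in(0,1]$, $b>0$, $\kappa\ge1$ and $0<c_2<c_1$.

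**Assumption 3.1 (Data generating process).**

(i) For all $t$, $(f_t,u_t)$ has mean zero, $\mathbb Ef_tf_t'=I_r$, $\mathbb Ef_tu_t'=0$ and $\mathbb Eu_tu_t'=\Sigma_u$.

(ii) Every coordinate $z$ of $(f_t,u_t)$ satisfies $\mathbb P(|z|>x)\le b\exp(-x^{r_1}/b)$ for $x>0$.

(iii) The strong mixing coefficients of $(f_t,u_t)$ satisfy $\alpha(h)\le b\exp(-h^{r_1}/b)$, uniformly in the time origin.

(iv) The eigenvalues of $\Sigma_u$ lie in $[c_2,c_1]$.

(v) $\mathbb E(w'u_t)^8\le b$ for all unit vectors $w$, and $\mathbb E\|S_u\|^2\le b(1+N/T)^2$.

(vi) $T\operatorname{Var}(S_{u,ij})\le\kappa c_1^2$ whenever $\Sigma_{u,ij}=0$. Also, $T\operatorname{Var}((UFw)_i)\le\kappa c_1$ for all $i$ and all unit $w\in\mathbb R^r$, and $T\,\mathbb E\|S_f-I_r\|_F^2\le\kappa r(r+1)$.

Conditions (i)–(iv) correspond to those of DPZ, without strict stationarity. Condition (v) is additional. Its second part is a moment version of a spectral bound commonly used for weak factors (Bai and Ng, 2023). Condition (vi) only names a constant: it holds for some $\kappa$ by (i)–(v), and with $\kappa=1$ for independent Gaussian data.

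**Assumption 3.2 (Sparsity and dimension).** Each row of $\Sigma_u$ has at most $s$ non-zero off-diagonal entries, where $1\le s\le\sqrt N$. As $N\to\infty$,
$$
s^2\log N=o(T),\qquad \log\log N=o(\log T),\qquad T=o(Ns\log N).
$$

The last condition holds whenever $T=O(N)$. The next assumption is used only to analyze (3).

**Assumption 3.3 (Quadratic forms).** For every symmetric $H$ with $\|H\|\le1/b$,
$$
\log\mathbb E\exp\{T\operatorname{tr}(H(S_u-\Sigma_u))\}\le\kappa T\|\Sigma_u^{1/2}H\Sigma_u^{1/2}\|_F^2\,(1+b\|H\|).
$$

For Gaussian errors with $\operatorname{Cov}(u_t,u_{t+h})=\varrho(h)\Sigma_u$ and absolutely summable $\varrho$, this holds with $\kappa=\sum_h\varrho(h)^2$ and large $b$. To see this, diagonalize the quadratic form and use $-\frac12\log(1-2z)-z\le z^2/(1-2|z|)$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 2.1, 3.1 and 3.2. Let $\mathcal P^*$ be the subclass that also satisfies Assumption 3.3. Define
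$$
R_u=\frac{2\kappa s\log(N/s)}{T},\qquad
R_\Lambda=\frac{\kappa}{NT}\times
\begin{cases}4c_1\theta L\log(N/L)&\text{in the sparse case},\\ r(r+1)\theta^2+2rc_1N\theta&\text{in the dense case}.\end{cases}
$$

### 3.1 Risk of the Component Estimators

**Theorem 3.1 (Common and idiosyncratic components).** *Uniformly over $\mathcal P$,*
$$
\tfrac1N\mathbb E\|\hat\Lambda\hat\Lambda'-\Lambda\Lambda'\|_F^2\le(1+C\eta)R_\Lambda+\frac{C}{\eta^3N},\tag{4}
$$
$$
\tfrac1N\mathbb E\|\hat\Sigma_u-\Sigma_u\|_F^2\le(1+o(1))\,c_1^2R_u.\tag{5}
$$
*Uniformly over $\mathcal P^*$,*
$$
\tfrac1N\mathbb E\|\Sigma_u^{-1/2}(\tilde\Sigma_u-\Sigma_u)\Sigma_u^{-1/2}\|_F^2\le(1+C\sqrt\eta)R_u.\tag{6}
$$
*Bounds (5) and (6) hold for every $N\times r$ matrix $\Lambda$, without Assumption 2.1.*

The proof is in Sections S.1.2 and S.1.3. The matrix $\Sigma_u$ need not be identified. Two admissible versions of it differ by a bounded matrix of rank at most $2r$. This contributes $O(1/N)$ to the loss, which is $o(R_u)$.

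### 3.2 Risk of the Covariance Matrix Estimators

**Theorem 3.2 (Upper bounds).**

*(a) Uniformly over $\mathcal P$,*
$$
\mathbb E\ell_F(\hat\Sigma)\le(1+C\eta)(R_\Lambda+c_1^2R_u),
$$
$$
\mathbb E\ell_W(\hat\Sigma_u)\le(1+o(1))\frac{c_1^2}{c_2^2}R_u,\qquad
\mathbb E\ell_P(\hat\Sigma)\le(1+o(1))\frac{c_1^2}{c_2^4}R_u.
$$

*(b) Uniformly over $\mathcal P^*$,*
$$
\mathbb E\ell_F(\tilde\Sigma)\le(1+C\sqrt\eta)(R_\Lambda+c_1^2R_u),
$$
$$
\mathbb E\ell_W(\tilde\Sigma_u)\le(1+C\sqrt\eta)R_u,\qquad
\mathbb E\ell_P(\tilde\Sigma)\le(1+C\sqrt\eta)c_2^{-2}R_u.
$$

*(c) In the setting of (b), suppose also that $\pi_{\min}(\Lambda'\Lambda)\asymp\theta\asymp L$ and $R_\Lambda\to0$. Then $\ell_W(\tilde\Sigma)\le(1+C\sqrt\eta)R_u$ with probability tending to one.*

The bounds for $\ell_W$ in (a) and (b) use no estimate of the common component, because omitting it changes $\ell_W^{1/2}$ by at most $\sqrt{r/N}$. Part (c) gives conditions under which the single estimator $\tilde\Sigma$ serves for all three losses.

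**Theorem 3.3 (Exact minimax risk).** *Let $\kappa$ be an integer, and let $b$ be large enough in terms of $r_1,c_1,\kappa$. With infima over all estimators,*
$$
\inf_M\sup_{\mathcal P^*}\mathbb E\ell_F(M)\sim R_\Lambda+c_1^2R_u,
$$
$$
\inf_M\sup_{\mathcal P^*}\mathbb E\ell_W(M)\sim R_u,\qquad
\inf_M\sup_{\mathcal P^*}\mathbb E\ell_P(M)\sim c_2^{-2}R_u.
$$
*The first equivalence also holds over $\mathcal P$. For $\kappa=1$, all three hold over the independent Gaussian laws in $\mathcal P$. They remain true if the factors are observed up to an unknown invertible linear transformation.*

The proofs are in Sections S.1.4 and S.1.5.

To compare with DPZ, let $\mu_0$ be their penalty parameter and put
$$
d=\mu_0^2+\frac{\beta\log N}{N}+\frac{\log N}{N^\beta T}.
$$
For $\beta\ge1/2$, they state the rate $Nd^2+(N^\beta+s^2)d$ for $\ell_F$ and $\ell_W$, and the rate $s^2d$ for $\ell_P$. In the sparse case with $T\asymp N$ and negligible $\mu_0$, the orders are as follows, in units of $(\log N)/N$.

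| Loss | DPZ, $1/2\le\beta<1$ | Minimax, $0<\beta<1$ |
|---|---|---|
| $\ell_F$ | $N^\beta+s^2$ | $N^{2\beta-1}+s$ |
| $\ell_W$ | $N^\beta+s^2$ | $s$ |
| $\ell_P$ | $s^2$ | $s$ |

For panels too long for Assumption 3.2, one can use only the first $\lfloor Ns\sqrt{\log N}\rfloor$ observations, provided that Assumption 3.1 holds for them. Theorem 3.2(a) then gives $O(N^{\beta-1}\sqrt{\log N})$ for $\ell_F$ and $O(\sqrt{\log N}/N)$ for the other losses. Each is of smaller order than the corresponding DPZ bound.

For short panels, the DPZ bounds cannot hold in the stated generality. By Theorem 3.3, uniform consistency under $\ell_F$ in the sparse case is possible if and only if
$$
N^{2\beta-1}\log N=o(T).
$$
Take $\beta=3/4$, $s=1$ and $T\asymp\sqrt N$. The DPZ bound tends to zero, but every estimator has worst-case loss of order at least $\log N$. Section S.1.5 proves this in probability for independent Gaussian data with $\pi_{\min}(\Lambda'\Lambda)\asymp N^\beta$, even when all series have unit variance.

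## 4 Conclusions

In the high-dimensional approximate factor model, the minimax Frobenius risk is the sum of an explicit term for the common component and an explicit term for the idiosyncratic covariance matrix. The weighted and inverse losses depend only on the latter. In each case the risk is asymptotically the same as with observed factors.

Three questions remain open here. Our estimators use the constants of the model class, and we have not proved adaptation to them. The exact constants for $\ell_W$ and $\ell_P$ rely on Assumption 3.3 and a combinatorial step, while the polynomial-time bounds exceed them by the factor $(c_1/c_2)^2$. Finally, we do not determine the exact risk when $T$ is of order $Ns\log N$ or larger.

# Supplement

## S.1 Proofs

Write $Z=\Lambda F'$, so that $X=Z+U$. Put $E=S_u-\Sigma_u$ and $\rho^2=Ns\tau^2=c_1^2NR_u$. Assumption 3.2 gives
$$
\tau\asymp\omega,\quad s\tau\to0,\quad 1+Ns/T=o(\rho^2),\quad T\le N^2,\quad \log N=T^{o(1)}.\tag{S.1}
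$$

### S.1.1 Deviation Bounds and the Factor Step

**Lemma S.1.** *Let $y_t$ be the centered product of two linear forms in $(f_t,u_t)$ whose coefficient vectors have length at most one. Its time average satisfies $T\operatorname{Var}(\bar y)\le C$.*

*Suppose also that each form has at most $K+r$ non-zero coefficients, and that $T\operatorname{Var}(\bar y)\le v$ for a constant $v>0$. Then, for $0\le x\le\frac12\log N$,*
$$
\mathbb P\big(|\bar y|>x\sqrt{v/T}\big)\le3e^{-x^2/2},\qquad
\mathbb E\big(|\bar y|-x\sqrt{v/T}\big)_+^2\le\frac{C(1+v)}{T}e^{-x^2/2}.
$$

**Proof.** Assumption 3.1 gives $\mathbb Ey_t^4\le C$. Davydov's inequality yields $|\operatorname{Cov}(y_t,y_{t+h})|\le C\alpha(h)^{1/2}$, and hence the variance bound.

We prove the tail bound for all $x\le\log N$. It is trivial for $x<1$, so let $x\ge1$. Below, $c>0$ is a small constant. Truncate $y_t$ at $T^{1/8}$ and recenter it. By Assumption 3.1(ii), this changes $y_t$ by at most $\exp(-T^c)$ in $L^2$.

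Split time into alternating long and short blocks, of lengths $\lfloor T^{1/4}\rfloor$ and $\lfloor T^{1/8}\rfloor$. By the covariance bound, the variances of the long block sums total at most $vT+CT^{7/8}$. Those of the short block sums total at most $CT^{7/8}$.

We use the following coupling (Rio, 2017, Chapter 5). If $\xi$ is a bounded real variable with strong mixing coefficient $\alpha$ relative to a $\sigma$-field, then on an enlarged space it has a copy $\xi^*$ independent of that $\sigma$-field with $\mathbb E|\xi-\xi^*|\le C\alpha\|\xi\|_\infty$. Applied successively, it replaces the long block sums by independent copies, and likewise the short ones. The total $L^1$ error is at most $\exp(-T^c)$.

The long block sums are bounded by $2T^{3/8}$. By Bernstein's inequality and (S.1), their total exceeds $(x-T^{-1/32})\sqrt{vT}$ in absolute value with probability at most $2\exp(-x^2/2+o(1))$. The short total exceeds $\frac12T^{-1/32}\sqrt{vT}$ with probability at most $\exp(-T^c)$, again by Bernstein's inequality. Markov's inequality gives the same bound for the truncation and coupling errors. Since $\exp(-T^c)=o(e^{-x^2/2})$, the tail bound follows.

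For the last claim, integrate the tail bound up to $\log N$. By Cauchy–Schwarz, the remaining part is at most $C\exp(-(\log N)^2/4)\le Ce^{-x^2/2}/T$. ∎

Put $\zeta=\|U\|_{\mathcal W}$ and $\nu^2=1+\min\{N/T,\ \eta^2L\omega\}$.

**Lemma S.2.** *We have $\mathbb E\zeta^4\le C$. For every matrix $M$ with $N$ rows and every set $I$ of at most $2L$ rows,*
$$
\|M\|^2\le(1+N/T)\|M\|_{\mathcal W}^2,\qquad \|M_I\|\le2\nu\|M\|_{\mathcal W}.
$$

**Proof.** The contribution of $\mathcal W_1$ to $\mathbb E\zeta^4$ is bounded by Assumption 3.1(v). For $\mathcal W_2$, apply Lemma S.1 with $x^2=CK\log N$ to $1/4$-nets on all pairs of supports of size $K$. There are at most $(9N)^{2K}$ pairs of net points. Thus, with probability at least $1-N^{-4}$,
$$
\max_{W\in\mathcal W_2}\operatorname{tr}(WS_u)\le c_1+Cq\sqrt K\,\omega\le C.
$$
On the complement, bound the maximum by $\operatorname{tr}S_u$ and use Cauchy–Schwarz with $\mathbb E(\operatorname{tr}S_u)^4\le CN^4$.

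The first norm inequality follows from the definition of $\mathcal W_1$. A unit vector $w$ with at most $qK$ non-zero entries splits into $q$ disjoint $K$-sparse pieces, whose lengths sum to at most $\sqrt q$. Hence $ww'\in\mathcal W_2$. Splitting $I$ into groups of at most $qK$ rows gives $\|M_I\|^2\le(1+2\eta^2L\omega)\|M\|_{\mathcal W}^2$. Together with the first inequality, this proves the second. ∎

**Lemma S.3.** *For every $\Lambda$,*
$$
\|Z(I-P)\|_{\mathcal W}\le C\zeta,\qquad \|Y-S_u\|_*\le C(1+N/T)\zeta^2.
$$

**Proof.** Definition (1) gives a norm satisfying $\|M_1M_2\|_{\mathcal W}\le\|M_1\|_{\mathcal W}\|M_2\|$. Suppose that $X_{j-1}=M+M_0$, with $\operatorname{rank}M\le r-j+1$ and $\|M_0\|_{\mathcal W}\le e$. We show that $X_j$ has such a decomposition with rank at most $r-j$ and remainder at most $(1+4\sqrt r)e$.

Let $x=\|X_{j-1}\|_{\mathcal W}$. If $x\le4\sqrt r\,e$, take the low-rank part to be zero. Otherwise, note that $W_j^{1/2}X_{j-1}$ has Frobenius norm $x$ and is within Frobenius distance $e$ of a matrix of rank at most $r$. Its largest singular value therefore satisfies $r\sigma^2\ge x^2-e^2$.

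Let $w$ be $W_j^{1/2}$ times the corresponding left singular vector. Then $X_{j-1}'w=\sigma v_j$ and $\|M_0'w\|\le e$, so
$$
\|M'w\|\ge\sigma-e\ge x/(2\sqrt r).
$$
The unit vector $v_0=M'w/\|M'w\|$ lies in the row space of $M$, and $\|(I-v_jv_j')v_0\|\le2\sqrt r\,e/x$. Write
$$
X_j=M(I-v_0v_0')(I-v_jv_j')+(M_0+Mv_0v_0')(I-v_jv_j').
$$
The first term has rank at most $r-j$. Since $\|M\|_{\mathcal W}\le2x$, the second has norm at most $(1+4\sqrt r)e$.

Induction from $X_0=Z+U$ gives $\|X(I-P)\|_{\mathcal W}\le C\zeta$, which implies the first claim. The matrix $X(I-P)-U=Z(I-P)-UP$ has rank at most $2r$, so $Y-S_u$ has rank at most $4r$. By Lemma S.2, its spectral norm is at most $C(1+N/T)\zeta^2$. ∎

### S.1.2 Risk of the Estimated Common Component

**Proof of (4).** Put $A=UZ'=UF\Lambda'$ and $\Delta=\nu^2\zeta^2$. For $|I|\le2L$, Lemmas S.2 and S.3 bound both $\|U_I\|$ and $\|Z(I-P)\|$ by $C\sqrt\Delta$. Hence
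$$
\|X_IPX_I'-Z_IZ_I'-U_IZ_I'-Z_IU_I'\|_F\le C\Delta.\tag{S.2}
$$
Indeed, the matrix in (S.2) equals
$$
U_IPU_I'-Z_I(I-P)Z_I'-U_I(I-P)Z_I'-Z_I(I-P)U_I',
$$
and each term has rank at most $r$ and spectral norm at most $C\Delta$.

*Dense case.* Let $Q$ be the projection onto the column space of $\Lambda$. By (S.2), the error $\hat\Lambda\hat\Lambda'-\Lambda\Lambda'$ equals
$$
\Lambda(S_f-I_r)\Lambda'+(I-Q)A+A'(I-Q)
$$
up to a remainder of Frobenius norm at most $2\|QA\|_F+C\Delta$. The three displayed matrices are mutually orthogonal. By Assumption 3.1(vi), their expected squared norms total at most $NR_\Lambda$. By Lemmas S.1 and S.2, the remainder has $L^2$ norm at most
$$
C\sqrt{\theta/T}+C(1+N/T)\le C+o(\sqrt{NR_\Lambda}).
$$
This gives (4).

*Sparse case.* Let $\mathcal S$ be the set of non-zero rows of $\Lambda$, let $A_i$ be row $i$ of $A$, and put $\mu_1=(1+\eta)\mu$. Define
$$
\Xi=\Delta+\theta\|S_f-I_r\|_F+\|A_{\mathcal S}\|_F+\Big\{\sum_{i=1}^N(\|A_i\|-\mu_1)_+^2\Big\}^{1/2}.
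$$
There is a net of unit vectors in $\mathbb R^r$, of size depending only on $r$ and $\eta$, over which $\|A_i\|\le(1+\eta)\sqrt\theta\max_w|(UFw)_i|$. Apply Lemma S.1 with $v=\kappa c_1$ and $x^2=2\log(N/L)$. The last term of $\Xi$ then has second moment $O(L\theta/T)=o(L\mu^2)$. The second and third terms satisfy the same bound. Since $L\omega\asymp\sqrt L\mu$,
$$
(\mathbb E\Xi^2)^{1/2}\le C(1+\eta^2\sqrt L\mu).\tag{S.3}
$$

The matrix $\check\Lambda$ is the best approximation to $XV$ with at most $L$ non-zero rows, and $ZV$ is a competitor. Thus $\|\check\Lambda-ZV\|_F\le2\|U_IV\|_F$, where $I$ is the union of their row supports. For $\check Z=\check\Lambda V'$, it follows that
$$
\|\check Z-Z\|_F\le C\sqrt\Delta,\qquad
\|(U\check Z'-A)_I\|_F\le C\Delta\quad\text{whenever }|I|\le2L.
$$
For $i\notin\mathcal S$, the score $m_i$ is the length of row $i$ of $U\check Z'$. Consequently,
$$
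\sum_{i\in I}(m_i-\mu_1)_+^2\le C\Xi^2\qquad\text{whenever }I\cap\mathcal S=\emptyset,\ |I|\le2L.\tag{S.4}
$$

At least $L$ of the $2L+1$ largest scores lie outside $\mathcal S$. So (S.4) gives
$$
\sqrt L\hat\mu\le(1+2\eta)\sqrt L\mu+C\Xi.
$$
Moreover, $|\hat I|\le2L$, and $m_i\le(2/\eta)(m_i-\mu_1)$ for $i\in\hat I$. Using (S.4) again gives $\|A_{\hat I}\|_F\le C\Xi/\eta$. By (S.2), the error on the block $\hat I\times\hat I$ has Frobenius norm at most $C\Xi/\eta$.

Let $I_0=\mathcal S\setminus\hat I$ and $y=\|Z_{I_0}Z'\|_F$. Outside that block, the error has Frobenius norm at most
$$
\sqrt2\,\|\Lambda_{I_0}\Lambda'\|_F\le\sqrt2\,(y+\Xi).
$$
All scores in $I_0$ are at most $\hat\mu$, so $\|Z_{I_0}\check Z'\|_F\le\sqrt L\hat\mu+C\Xi$. Also $\|Z_{I_0}\|^2\le\|Z_{I_0}Z_{I_0}'\|_F\le y$. Therefore
$$
y\le\sqrt L\hat\mu+C\Xi+C\sqrt{y\Delta}\le(1+2\eta)\sqrt L\mu+\eta y+C\Xi/\eta.
$$
Combining the two parts yields
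$$
\|\hat\Lambda\hat\Lambda'-\Lambda\Lambda'\|_F\le(1+C\eta)\sqrt{2L}\,\mu+C\Xi/\eta.
$$
Now (4) follows from (S.3) and $2L\mu^2=NR_\Lambda$. ∎

### S.1.3 Risk of the Idiosyncratic Covariance Estimators

Let $\mathcal A$ be the off-diagonal support of $\Sigma_u$, and let $\mathcal A^+$ be $\mathcal A$ together with the diagonal. Let $D$ be $(S_u)_{\mathcal A}$ with its entries clipped to $[-\tau,\tau]$. Then $\|D\|_F\le\rho$ and $\|D\|\le s\tau$, so the next lemma proves (5).

**Lemma S.4.** *The matrix $\Psi=\Sigma_u-\hat\Sigma_u-D$ satisfies $\mathbb E\|\Psi\|_F^2=o(\rho^2)$.*

**Proof.** Let $Y^0$ be $S_u$ with its entries outside $\mathcal A^+$ clipped to $[-\tau,\tau]$. Lemma S.1, with $v=\kappa c_1^2$ and $x^2=2\log(N/s)$, gives
$$
\mathbb E\|S_u-Y^0\|_F^2+\mathbb E\|E_{\mathcal A^+}\|_F^2\le CNs/T.
$$
Soft thresholding the off-diagonal entries of $Y^0$ at $\tau$ produces $M^0=\Sigma_u+E_{\mathcal A^+}-D$.

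With probability at least $1-1/N$, all entries of $E$ are at most $C\omega$ in absolute value. On this event $\|M^0-\Sigma_u\|\le Cs\omega\to0$. Thus $M^0$ is feasible and solves (2) with $Y^0$ in place of $Y$. Adding the variational inequalities of the two problems gives
$$
\begin{aligned}
\|\hat\Sigma_u-M^0\|_F^2&\le\operatorname{tr}\{(Y-Y^0)(\hat\Sigma_u-M^0)\}\\
&\le2c_1\|Y-S_u\|_*+\|S_u-Y^0\|_F\|\hat\Sigma_u-M^0\|_F.
\end{aligned}
$$
The second line uses $\|\hat\Sigma_u-M^0\|\le2c_1$, which follows from the two-sided constraint. Hence
$$
\|\hat\Sigma_u-M^0\|_F^2\le4c_1\|Y-S_u\|_*+\|S_u-Y^0\|_F^2.
$$
We have $\Psi=M^0-\hat\Sigma_u-E_{\mathcal A^+}$, and $\|\Psi\|_F^2\le CN$ always. Lemmas S.2 and S.3 now give $\mathbb E\|\Psi\|_F^2\le C(1+Ns/T)=o(\rho^2)$. ∎

Write $\|H\|_u=\|\Sigma_u^{-1/2}H\Sigma_u^{-1/2}\|_F$.

**Lemma S.5.** *Under Assumption 3.3, with probability tending to one, $\tilde\Sigma_u-\Sigma_u=H-\Psi_0$, where*
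$$
\|H\|\le2s\tau,\qquad \|H\|_u^2\le(1+C\sqrt\eta)NR_u,\qquad \|\Psi_0\|_F\le2\eta\rho.
$$

**Proof.** *Step 1: the possible weight matrices.* We work on the event where $\|\Psi\|_F^2\le\eta^3\rho^2$ and $\|Y-S_u\|_*\le\rho^2$. Its probability tends to one.

A non-zero entry of $B$ outside $\mathcal A^+$ requires $|\Psi_{ij}|\ge\eta\tau/2$. So there are at most $4\eta Ns$ such entries, and $\|B-\Sigma_u\|_F\le C\rho$. Let $\mathcal B$ be the deterministic set of symmetric matrices with entries in $\eta\tau\mathbb Z$ that have these two properties. Count first the supports and then the lattice points in a ball of dimension at most $3Ns$. This gives
$$
|\mathcal B|\le(N^2+1)^{4\eta Ns}(C/\eta)^{3Ns},\qquad\text{so}\qquad\log|\mathcal B|\le C\eta Ns\log N.
$$

For $B\in\mathcal B$, both $\Sigma_u^{-1}$ and $\Omega\Sigma_u\Omega$ have bounded spectral norm and are within Frobenius distance $C\rho$ of $\Omega$. Let $H$ be symmetric with $\|H\|\le2s\tau$ and $\|H\|_F\le2\rho$. Replacing $\Omega$ by either matrix changes $\operatorname{tr}(\Omega H\Omega H)$ by at most $C\rho\|H\|\|H\|_F=o(\rho^2)$. Thus, uniformly,
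$$
\|H\|_u^2=\|H\|_B^2+o(\rho^2),\qquad
\|\Sigma_u^{1/2}\Omega H\Omega\Sigma_u^{1/2}\|_F^2=\|H\|_B^2+o(\rho^2).\tag{S.5}
$$

*Step 2: two uniform noise bounds.* Put $\xi(H)=\langle E,H\rangle_B$. Fix $B$ and $H$ as above, and a constant $\gamma\in(0,1]$. Apply Assumption 3.3 to $\gamma\Omega H\Omega$. By (S.5) and Markov's inequality, with probability at least $1-e^{-x}$,
$$
\xi(H)\le\kappa\gamma\|H\|_B^2+\frac{x}{\gamma T}+o(\rho^2).\tag{S.6}
$$

For $H=G\in\mathcal G$, take
$$
\gamma=\frac1{2\kappa},\qquad x=\frac{|G|_0}{2}\log\frac{2N}{\eta s}+Ns+\log|\mathcal B|.
$$
Each entry has at most $2/\eta$ non-zero values. The sum of $e^{-x}$ over $B$ and $G$ is therefore at most $e^{-Ns}(1+s/N)^{N^2/2}\le e^{-Ns/2}$. With probability tending to one,
$$
2\xi(G)\le\|G\|_B^2+p|G|_0+C\eta\rho^2\qquad\text{for all }B\in\mathcal B,\ G\in\mathcal G.\tag{S.7}
$$

Next, for $B\in\mathcal B$ and $H\in\mathcal G-\mathcal G$, define symmetric sets of positions by
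$$
J_0=\mathcal A,\qquad J_{l+1}=J_l\cup\{(i,j):|(\Omega H_{J_l}\Omega)_{ij}|>\eta\tau\}.
$$
Each step adds at most $CNs/\eta^2$ positions. Given $B$, the set $J_{l+1}$ is determined by $J_l$ and the values of $H$ on $J_l$. Each of these values has at most $4/\eta+1$ possibilities. So, for a given $B$, at most $\exp(C_\eta Ns)$ matrices occur as $H_{J_l}$ with $l\le\eta^{-2}$, where $C_\eta$ does not depend on $N$.

All these matrices have spectral norm at most $2s\tau$ and Frobenius norm at most $2\rho$. Apply (S.6) with $\gamma=\sqrt\eta$ and $x=C\eta Ns\log N$. With probability tending to one,
$$
\xi(H_{J_l})\le C\sqrt\eta\,\rho^2\qquad\text{for all such }B,H,l.\tag{S.8}
$$

*Step 3: two comparisons.* Round the entries of $D$ toward zero to obtain $G_0\in\mathcal G$, supported on $\mathcal A$. Put $\Psi_0=\Psi+D-G_0$ and $H=\hat G-G_0$. Then $\tilde\Sigma_u-\Sigma_u=H-\Psi_0$, $\|\Psi_0\|_F\le2\eta\rho$ and $\|H\|\le2s\tau$. Moreover,
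$$
Y-\hat\Sigma_u=G_0+E+\Psi_0+(Y-S_u).
$$
For $G\in\mathcal G$, the inner product of $G-G_0$ with the last two terms is at most $C\eta\rho^2+Cs\tau\rho^2$ in absolute value. Up to a term independent of $G$ and an error of at most $C\eta\rho^2$, the criterion in (3) thus equals
$$
\|G-G_0\|_B^2-2\xi(G-G_0)+(1+\sqrt\eta)p|G|_0.\tag{S.9}
$$

The sets $J_{l+1}\setminus J_l$ are disjoint. Hence some $0\le l\le\eta^{-2}$ satisfies $\|H_{J_{l+1}\setminus J_l}\|_F\le2\eta\rho$. Put $H_1=H_{J_l}$ and $H_2=H-H_1=\hat G_{J_l^c}$. Splitting the positions of $H_2$ into those inside and outside $J_{l+1}$ gives
$$
|\langle H_1,H_2\rangle_B|\le C\rho\cdot2\eta\rho+\eta\tau\cdot Ns\tau\le C\eta\rho^2.
$$

Both $H_2$ and $\hat G-H_2$ belong to $\mathcal G$. Comparing $\hat G$ with $\hat G-H_2$ in (S.9) gives
$$
\|H_2\|_B^2-2\xi(H_2)+(1+\sqrt\eta)p|H_2|_0\le C\eta\rho^2.
$$
By (S.7), it follows that $p|H_2|_0\le C\sqrt\eta\rho^2$. Since $\|H_2\|_B^2\le C\tau^2|H_2|_0$, a second use of (S.7) gives $\xi(H_2)\le C\sqrt\eta\rho^2$.

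Finally, compare $\hat G$ with $G_0$ and use (S.8):
$$
\|H\|_B^2\le2\xi(H_1)+2\xi(H_2)+(1+\sqrt\eta)pNs+C\eta\rho^2\le(1+C\sqrt\eta)NR_u.
$$
By (S.5), the same bound holds for $\|H\|_u^2$. ∎

We always have $\|\tilde\Sigma_u-\Sigma_u\|_F\le2\rho+\|\Psi\|_F$. By Lemma S.4, the exceptional event in Lemma S.5 contributes $o(\rho^2)$ to the mean squared error. This proves (6). Nothing in this subsection uses Assumption 2.1, so Theorem 3.1 is proved.

### S.1.4 Proof of Theorem 3.2

*Frobenius loss.* The error of the common component has rank at most $2r$. The error of either idiosyncratic estimator has bounded spectral norm. Their inner product is therefore at most $C\|\hat\Lambda\hat\Lambda'-\Lambda\Lambda'\|_F$, whose mean is $o(NR_\Lambda+NR_u)$ because $NR_u\to\infty$. Now use Theorem 3.1 and $\|M\|_F\le c_1\|M\|_u$.

*Weighted loss.* Since $\Sigma\succeq\Sigma_u$ and $\Sigma\succeq\Lambda\Lambda'$,
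$$
\{N\ell_W(M)\}^{1/2}\le\|M-\Sigma_u\|_u+\sqrt r.
$$
For (b), use (6). For (a), use (5) and $\|\cdot\|_u\le c_2^{-1}\|\cdot\|_F$.

*Inverse loss.* The matrices $\Sigma_u$, $\hat\Sigma_u$ and $\tilde\Sigma_u$ have eigenvalues at least $c_2/4$. By the Woodbury formula, adding a positive semidefinite matrix of rank at most $r$ changes each inverse by at most $C=o(\rho)$ in Frobenius norm. It therefore suffices to compare the idiosyncratic inverses.

If $M=\Sigma_u+H-\Psi_0\succeq(c_2/4)I$ and $\|H\|\to0$, the resolvent identity gives
$$
\|M^{-1}-\Sigma_u^{-1}\|_F\le(1+o(1))\,c_2^{-1}\|H\|_u+C\|\Psi_0\|_F.
$$
For (a), take $H=-D$ and $\Psi_0=\Psi$, and use Lemma S.4. For (b), use Lemma S.5. Its exceptional event again contributes $o(\rho^2)$, since $\|M^{-1}-\Sigma_u^{-1}\|_F\le C\|M-\Sigma_u\|_F$.

*Part (c).* Lemma 5.4 of Tu et al. (2016) states that, for any two $N\times r$ matrices,
$$
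\min_{O'O=I_r}\|\hat\Lambda O-\Lambda\|_F^2\le\frac{\|\hat\Lambda\hat\Lambda'-\Lambda\Lambda'\|_F^2}{2(\sqrt2-1)\,\pi_{\min}(\Lambda'\Lambda)}.
$$
Together with (4), this gives
$$
\|\Sigma^{-1/2}\hat\Lambda\hat\Lambda'\Sigma^{-1/2}\|_F\le\|\Sigma^{-1/2}\hat\Lambda\|_F^2=O_p(1+NR_\Lambda/\theta).
$$
Since $\theta\asymp L$, we have $NR_\Lambda\le C\theta^2\omega^2$. Hence $(NR_\Lambda/\theta)^2\le CNR_\Lambda\omega^2=o(\rho^2)$. The claim follows from Lemma S.5 and the weighted bound above. ∎

### S.1.5 Proof of Theorem 3.3

The upper bounds follow from Theorem 3.2 by letting $\eta\to0$. The lower bounds use the following lemma.

**Lemma S.6.** *Fix $\varepsilon\in(0,1/4)$. Let $e=(e_1,\dots,e_k)$ be an exchangeable random sequence of distinct elements of a finite set, with indicator vector $\chi$. Suppose that, given $e_2,\dots,e_k$, the element $e_1$ is uniform on at least $m$ values, where $m/k\to\infty$.*

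*Let the data have law $P_e$. Suppose that for some law $Q$ depending only on $e_2,\dots,e_k$, we have $dP_e/dQ\le(m/k)^{1-\varepsilon}$ with probability tending to one. Then every estimator satisfies $\|\hat\chi-\chi\|^2\ge(1-3\varepsilon)k$ with probability tending to one.*

**Proof.** Let $\mathcal L=\{i:|\hat\chi_i|>\varepsilon\}$ and $k'=k(1+\varepsilon^{-2})$. If $|\mathcal L|>k'$, the squared error is at least $k$. Under $Q$, the data are independent of $e_1$ given the other elements. A change of measure gives
$$
\mathbb P(e_1\in\mathcal L,\ |\mathcal L|\le k')\le o(1)+(m/k)^{1-\varepsilon}k'/m=o(1).
$$
By exchangeability and Markov's inequality, with probability tending to one either $|\mathcal L|>k'$ or $\mathcal L$ misses at least $(1-\varepsilon)k$ of the $e_j$. Each miss costs at least $(1-\varepsilon)^2$. ∎

*The models.* Draw $n=\lceil T/\kappa\rceil$ independent Gaussian observations, repeat each $\kappa$ times, and keep the first $T$. This process satisfies the tail, mixing and moment conditions of Assumptions 3.1 and 3.3 for large $b$. It is equivalent to a sample of size $n$.

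Fix a small $\varepsilon>0$ and $c\in(c_2,c_1)$. Put $N_1=\lceil\varepsilon L\rceil$ and $N_2=N-N_1$. Let $O$ be an $N_1\times r$ matrix with orthonormal columns. Each observation is
$$
x=\begin{pmatrix}\sqrt\theta\,O\\ \Gamma\end{pmatrix}g+u,\qquad
g\sim N(0,\Phi),\qquad
u\sim N\big(0,\ c\operatorname{diag}(I_{N_1},\,I_{N_2}+a\Pi)\big),
$$
with $g$ and $u$ independent, $f=\Phi^{-1/2}g$ and $a^2=2(1-2\varepsilon)\log(N/s)/n$. The parameters have the following independent priors.

- $\Pi$ is the adjacency matrix of a graph on $N_2$ vertices. Its edges form a uniformly chosen sequence of $k=\lfloor(1-\varepsilon)N_2s/2\rfloor$ distinct pairs, subject to maximum degree at most $s$.
- In the sparse case, $L-N_1$ uniformly chosen entries in the first column of $\Gamma$ equal $h$, where $h^2=2(1-2\varepsilon)c\log(N/L)/n$. All other entries are zero.
- In the dense case, the entries of $\Gamma$ are independent with density $h^{-1}\cos^2(\pi z/(2h))$ on $[-h,h]$, where $h^2=1/(\varepsilon n)$.
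- The coordinates of $\Phi$ in a Frobenius-orthonormal basis of the symmetric matrices are independent. They have fixed, smooth, compactly supported densities of finite Fisher information, chosen so that the eigenvalues of $\Phi$ lie in $[1-3\varepsilon,1-\varepsilon]$.

We have $\|\Gamma\|^2=o(\theta)$ and $\|a\Pi\|\le as\to0$. Thus all these models lie in $\mathcal P^*$, and $\pi_{\min}(\Lambda'\Lambda)\ge(1-3\varepsilon)\theta$. The blocks of $\Sigma$ are
$$
\Sigma_{11}=\theta O\Phi O'+cI,\qquad
\Sigma_{21}=\sqrt\theta\,\Gamma\Phi O',\qquad
\Sigma_{22}=\Gamma\Phi\Gamma'+c(I+a\Pi).
$$
When bounding the error for one parameter, we reveal the other two and all values of $g$. This can only reduce the Bayes risk. We may also restrict attention to symmetric estimators.

*The idiosyncratic block.* Given $e_2,\dots,e_k$, at least $\varepsilon N_2$ vertices have degree below $s$. So $e_1$ is uniform on at least $m=\varepsilon N_2(\varepsilon N_2-s-1)/2$ pairs, and $\log(m/k)=\log(N/s)+O(1)$.

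Let $Q$ be the law with $e_1$ deleted. After whitening by the covariance under $Q$, the added edge has two non-zero eigenvalues $d_1,d_2$, with $d_1^2+d_2^2=(2+o(1))a^2$. Under $P_e$, the log-likelihood ratio is distributed as
$$
\tfrac12\sum_{t=1}^n\sum_{j=1}^2\{d_jz_{tj}^2-\log(1+d_j)\},\tag{S.10}
$$
with independent standard normal $z_{tj}$. Its mean is $(1-2\varepsilon+o(1))\log(N/s)$ and its variance is $O(\log N)$. Lemma S.6 applies. With probability tending to one, every estimator of $a\Pi$ has squared Frobenius error at least
$$
2(1-3\varepsilon)ka^2\ge(1-C\varepsilon)NR_u.\tag{S.11}
$$
The block $\Sigma_{22}$ therefore contributes at least $(1-C\varepsilon)c^2R_u$ to $\ell_F$.

For the other two losses, take $\Gamma=0$, so that $\Sigma$ is block diagonal. Since $\|\Sigma_{22}\|\le c(1+as)$, (S.11) gives $\ell_W\ge(1-C\varepsilon)R_u$. Also,
$$
\|\Sigma_{22}^{-1}-c^{-1}(I-a\Pi)\|_F\le Cas\,\|a\Pi\|_F=o(a\sqrt k).
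$$
Hence (S.11) gives $\ell_P\ge(1-C\varepsilon)c^{-2}R_u$.

*The off-diagonal blocks.* An estimator $M_{21}$ yields $\hat\Gamma=\theta^{-1/2}M_{21}O\Phi^{-1}$, and
$$
\|M_{21}-\Sigma_{21}\|_F^2\ge(1-3\varepsilon)^2\theta\|\hat\Gamma-\Gamma\|_F^2.
$$
With $g$ revealed, estimating $\Gamma$ is a Gaussian regression problem. We may reduce its noise covariance to $c'I$, where $c'=c(1-as)$, because adding independent noise recovers the original experiment.

In the sparse case, the log-likelihood ratio for one non-zero entry is
$$
\sum_{t=1}^n\Big\{\frac{hg_{1t}z_t}{\sqrt{c'}}+\frac{h^2g_{1t}^2}{2c'}\Big\},
$$
where the $z_t$ are standard normal and independent of the factors. Its mean is at most $(1-2\varepsilon+o(1))\log(N/L)$ and its variance is $O(\log N)$. Lemma S.6, with $L-N_1$ elements and $m=N-L$, gives
$$
\|\hat\Gamma-\Gamma\|_F^2\ge(1-C\varepsilon)\,2cL\log(N/L)/n
$$
with probability tending to one. The two off-diagonal blocks thus contribute at least $(1-C\varepsilon)(c/c_1)R_\Lambda$ to $\ell_F$.

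In the dense case, we use the van Trees inequality (Gill and Levit, 1995). For a scalar parameter in a regular model, with a smooth prior density vanishing at its endpoints, the Bayes squared error is at least the reciprocal of the expected Fisher information plus the prior's Fisher information. For each entry of $\Gamma$, this lower bound is at least $(n/c'+\pi^2\varepsilon n)^{-1}$. The two blocks contribute at least $(1-C\varepsilon)2rc\theta/n$ to $\mathbb E\ell_F$.

*The first block in the dense case.* Given $\Gamma$ and $\Pi$, the values of $g$ are sufficient for $\Phi$. Each of its $r(r+1)/2$ coordinates has Fisher information at most $n/\{2(1-3\varepsilon)^2\}$. By the van Trees inequality, $\Sigma_{11}$ contributes at least $(1-C\varepsilon)r(r+1)\theta^2/(nN)$ to $\mathbb E\ell_F$.

Add the contributions of the blocks, use $n\sim T/\kappa$, and let $\varepsilon\to0$. Finally, let $c\uparrow c_1$ for $\ell_F$ and $c\downarrow c_2$ for $\ell_P$. ∎

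*Standardized series.* The order of the sparse Frobenius lower bound is unchanged if all variances equal one. Take $r=\kappa=1$. Give $\lfloor L/2\rfloor$ known series the loading $1/2$, and give $\lfloor L/2\rfloor$ uniformly chosen other series the loading $h=\{\log(N/L)/T\}^{1/2}$. Set the remaining loadings to zero and put $\Sigma_u=\operatorname{diag}(1-\lambda_i^2)$.

With the factor revealed, the log-likelihood ratio for one chosen series is (S.10) with $d_1=h$ and $d_2=-h$. Lemma S.6, applied to the off-diagonal block as above, shows that $\ell_F$ is at least a constant multiple of $L^2\log(N/L)/(NT)$ with probability tending to one. This proves the claim at the end of Section 3.2.
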